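\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ar}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title{Minimax Rates for Expected Signature Estimation\\ under an Observation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

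\begin{abstract}
A stationary, weakly dependent rough path runs for $K$ blocks of time and may be observed at $N$ times. If piecewise-linear interpolation has mean-square rate $\gamma$, Schenck's bound for the block average estimates the expected signature with mean-squared error at best $N^{-\gamma/(1+\gamma)}$. Under the same hypotheses we attain $N^{-\gamma}$, $N^{-1}\log^2N$ or $N^{-1}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$, plus the same fluctuation term in $K$. No Gaussianity, independence of coordinates or symmetry is assumed. When the interpolants obey uniform moment bounds, a second estimator also exploits the variation exponent $p$, and the rate is governed by $\max\{(1+\gamma)/4,\,1/p\}$. We prove matching lower bounds, including the squared logarithm, against all randomized and adaptive choices of observation times. The lower bounds in $N$ hold already for finitely dependent Gaussian processes.
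\end{abstract}

\section{Introduction}

We determine how accurately the expected signature of a stationary rough path can be estimated from $N$ values of one trajectory. The expected signature collects the means of the iterated integrals of the path \cite{FV}, and it plays for path laws the role that moments play for laws on $\R^d$. Estimating it requires a long stretch of data, to average out fluctuations, and a fine resolution, to detect the area of small loops. With a limited number of observations these two needs compete.

Suppose that each of $K$ blocks is observed at $n$ equally spaced times, and that the signatures of the interpolated blocks are averaged. The main theorem of Schenck \cite{Sa} gives
\begin{equation}\label{eq:old}
\MSE\le C\bigl(n^{-\gamma}+v(K)\bigr),
\end{equation}
where $\gamma$ is the mean-square interpolation rate and $v(K)$ reflects the dependence, with $v(K)=1/K$ in the summable case. For $N=Kn$ this yields at best $N^{-\gamma/(1+\gamma)}$. We show that under exactly the same hypotheses, and on the same stretch of time, another placement of the $N$ observations gives
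\begin{equation}\label{eq:new}
\MSE\le C\,v(K)+C\begin{cases}N^{-\gamma},&\gamma<1,\\ N^{-1}\log^2(2N),&\gamma=1,\\ N^{-1},&\gamma>1.\end{cases}
\end{equation}
For $\gamma<1$, the number of observations per block in \eqref{eq:old} is thus replaced by their total number. We also show that no procedure improves the second term of \eqref{eq:new} in terms of $\gamma$ alone, even if it chooses each time after seeing the earlier values. Theorems~\ref{thm:upper} and~\ref{thm:minimax} refine both statements to account for the variation exponent and for a bias that decays faster than the strong error.

The closest earlier results concern prescribed meshes. Lucchese, Pakkanen and Veraart \cite{LPV} prove consistency and asymptotic normality of the block average. Huber \cite{Hu} treats Gaussian processes with independent, identically distributed components of roughness $H$. He shows that the bias on a mesh $\delta$ is $O(\delta^g)$, where $g=\min(2H,4H-1)$, and that the block average is minimax given the mesh data. The revised version \cite{Sb} of \cite{Sa} finds the exact order $\delta^{2g}+1/K$ for fractional Ornstein--Uhlenbeck (fOU) processes at truncation levels four and five, and it retains \eqref{eq:old} as its general bound. Under a budget these results give at best $N^{-2g/(1+2g)}$. We keep the generality of \eqref{eq:old} and optimize over the observation times as well. Section~\ref{sec:fou} shows that this also improves the exponent for fOU.

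Several ingredients are borrowed. The estimator behind \eqref{eq:new} is the multilevel Monte Carlo method of Heinrich \cite{He} and Giles \cite{Gi}, used for rough differential equations in \cite{BFRS}. We apply it conditionally on the trajectory, so the corrections need no dependence assumption. Our second estimator combines the classical decomposition of area into dyadic triangles with inverse-probability weights, as in \cite{HT,RG}. Lower bounds showing that multilevel methods are nearly optimal for a different problem, Lipschitz quadrature, appear in \cite{CDMR}. The main work here lies in the rough range $p>2$. It consists of a variance bound without logarithmic loss at every signature level, and of lower bounds for adaptive observation of a single stationary path.

Section~\ref{sec:prelim} lists the assumptions, Section~\ref{sec:main} states the results, Section~\ref{sec:fou} treats fOU, and Section~\ref{sec:disc} records what remains open. Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:families} constructs the hard examples, and Appendix~\ref{app:lower} deduces the lower bounds.

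\section{Preliminaries}\label{sec:prelim}

Time is rescaled so that blocks have length one.

\subsection{Tensor Algebra}

We work in the truncated tensor algebra $T^{(M)}(\R^d)$ with its Hilbert--Schmidt norm $|\cdot|$. The component of degree $m$ is $\pi_my$, and $|y|_m$ is the norm of the components of degree at most $m$. Let $\cN=\{y:\pi_0y=\pi_1y=0\}$. For $m\ge2$ and $z\in\cN$,
\begin{equation}\label{eq:degree}
|yz|_m+|zy|_m\le C|y|_{m-2}|z|_m,\qquad\text{and}\qquad |yz|_m\le C|y|_{m-2}|z|_{m-2}\ \text{ if also }y\in\cN .
\end{equation}
For a random variable $\xi$, we write $\xi=O(x)$ if $\|\xi\|_{L^r}\le C_rx$ for \emph{every} $r<\infty$. Constants depend only on $d$, $M$, and the exponents and constants in the assumptions.

\subsection{Rough Paths}

Fix $p\ge1$, $\beta=1/p$ and $M\ge\max(2,\lfloor p\rfloor)$. Let $\X$ be a random geometric $p$-rough path over a continuous process $X$, such that $\X_{s,t}$ is measurable with respect to $X|_{[s,t]}$. Its truncated signature over $[s,t]$ is $S_{s,t}$. For $\delta=1/(n-1)$ with $n\ge2$, let $S^\delta_{s,t}$ be the signature of the linear interpolant of $X$ on the grid $\delta\mathbb Z$. The target and the block average are
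\[
\Sigma=\E S_{0,1},\qquad \bar Y^\delta_K=\frac1K\sum_{k=1}^KS^\delta_{k-1,k}.
\]
We use Chen's identity and two facts from \cite[Thms.~7.44 and 9.5]{FV}. First, the Carnot--Carath\'eodory norm on the step-$m$ free nilpotent group is subadditive and equivalent to $\max_{1\le j\le m}|\pi_jy|^{1/j}$. Second, extending a $q$-rough path to a fixed higher step increases its homogeneous $q$-variation norm by at most a constant factor.

\subsection{Assumptions}

The first three assumptions are those of \cite{Sa}, with level-dependent factors absorbed into the constants.

\begin{assumption}[Moments and stationarity]\label{a:M}
The process and its lift are strictly stationary, $\E|X_0|^2\le C$, and $\|\X\|_{p\text{-var};[s,t]}=O((t-s)^\beta)$ for $0\le s<t\le1$.
\end{assumption}

\begin{assumption}[Dependence]\label{a:D}
One of the following holds, for some $\nu>0$.
\begin{itemize}
\item The strong mixing coefficient of $X$ at gap $t$ is at most $Ce^{-\nu t}$ (E), or at most $C(1+t)^{-\nu}$ (P).
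\item For $m\le M$ and $j\ge1$, the covariance $\E\langle\pi_m(S_{0,1}-\Sigma),\pi_m(S_{j,j+1}-\Sigma)\rangle$ is bounded in modulus by $Ce^{-\nu j}$ (E$'$), or by $C(1+j)^{-\nu}$ (P$'$).
\end{itemize}
\end{assumption}

\begin{assumption}[Discretization]\label{a:G}
For some $\gamma>0$ and every mesh, $\E|S_{0,1}-S^\delta_{0,1}|^2\le C\delta^\gamma$.
\end{assumption}

The dependence is \emph{summable} in the exponential cases and when $\nu>1$. Put
\[
v(K)=\begin{cases}
K^{-1},&\text{in the summable cases},\\
K^{-1}\log(2K),&\text{under (P$'$) with }\nu=1,\\
K^{-\nu},&\text{under (P$'$) with }\nu<1,\\
K^{-\nu'},&\text{under (P) with }\nu\le1,\text{ for any fixed }\nu'\in(0,\nu).
\end{cases}
\]
The main theorem of \cite{Sa} (also \cite[Thm.~3.4]{Sb}) states that Assumptions~\ref{a:M}--\ref{a:G} imply the next condition with $\kappa=\gamma$. It is therefore no restriction. A larger $\kappa$ lets us use a better bias bound when one is known.

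\begin{assumption}[Block-average rate]\label{a:W}
For some $\kappa\in[\gamma,2\gamma]$, all $K$ and every mesh,
\[\E|\bar Y_K^\delta-\Sigma|^2\le C\bigl(\delta^\kappa+v(K)\bigr).\]
\end{assumption}

The last condition is optional and is not used for \eqref{eq:new}.

\begin{assumption}[Stable interpolation]\label{a:S}
For every mesh and all grid points $0\le s<t\le1$, we have $|S^\delta_{s,t}-1|_{M-2}=O((t-s)^\beta)$.
\end{assumption}

\begin{remark}\label{rem:stable}
Assumption~\ref{a:S} follows from Assumption~\ref{a:M} if $M\le3$, since it then involves only increments. It also follows if $p<2$. Indeed, interpolation multiplies the $p$-variation of a path by at most $3^{1-1/p}$ \cite[Prop.~5.20]{FV}, and for $p<2$ this controls the whole signature.
\end{remark}

\section{Main Results}\label{sec:main}

\begin{definition}
A \emph{$(K,N)$-procedure} observes $X$ at no more than $N$ times in $[0,K]$, in any order. Each time is a measurable function of an independent random seed and of the values observed before. The output $\widehat\Sigma$ is a measurable function of the seed and the observations. The procedure is \emph{non-adaptive} if the times depend only on the seed.
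\end{definition}

For $h>1/4$ define
\begin{equation}\label{eq:rate}
r_h(N)=\begin{cases}N^{-\kappa/(\kappa+2-4h)},&h<1/2,\\ N^{-1}\log^2(2N),&h=1/2,\\ N^{-1},&h>1/2,\end{cases}
\qquad\text{and set}\qquad h_*=\max\Bigl\{\frac{1+\gamma}4,\ \frac1p\Bigr\}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{a:M}--\ref{a:W} hold and let $h=(1+\gamma)/4$. For all $K,N\ge1$ there is a non-adaptive $(K,N)$-procedure, depending on the law only through the exponents, such that
\[
\E|\widehat\Sigma-\Sigma|^2\le C\bigl(v(K)+r_h(N)\bigr).
\]
In particular, Assumptions~\ref{a:M}--\ref{a:G} alone give \eqref{eq:new}. If Assumption~\ref{a:S} also holds, the same is true with $h=h_*$.
\end{theorem}

For the converse, fix $d\ge2$, the exponents, and one of the four dependence conditions. Let $\cP$ be the class of laws that satisfy Assumptions~\ref{a:M}--\ref{a:S} with given multiplicative constants. Let $\cP'\supset\cP$ be the class without Assumption~\ref{a:S}. For $\kappa=\gamma$, the class $\cP'$ is that of \cite{Sa}. We take each constant, including each moment constant $C_r$, above a threshold that does not depend on $K$ or $N$. Write
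\[
\mathcal R(K,N;\cP)=\inf_{(K,N)\text{-procedures}}\ \sup_{\cP}\ \E|\widehat\Sigma-\Sigma|^2 .
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Suppose that $p\neq2$ or $\gamma>1$. Let $\underline v=v$, except that $\underline v(K)=K^{-\nu}$ under (P) with $\nu\le1$.
\begin{enumerate}
\item[(i)] For all $K,N\ge1$,
\[
c\bigl(\underline v(K)+r_{h_*}(N)\bigr)\le\mathcal R(K,N;\cP)\le C\bigl(v(K)+r_{h_*}(N)\bigr).
\]
The same bounds hold for $\cP'$, except possibly the upper bound when both $M\ge4$ and $2<p<4/(1+\gamma)$.
\item[(ii)] The lower bound $c\,r_{h_*}(N)$ holds already over the Gaussian laws in $\cP$ with range of dependence at most one.
\item[(iii)] If $h_*<1/2$, every estimator based on the uniform grid $\delta\mathbb Z\cap[0,K]$ has maximal risk at least $c(\delta^\kappa+\underline v(K))$ over $\cP$.
\end{enumerate}
\end{theorem}

\begin{proof}[Outline of the proofs]
Given the trajectory, $\bar Y^\delta_K$ is the mean of a finite population, which we estimate without bias by random sampling. Sampling whole blocks at several resolutions gives $h=(1+\gamma)/4$. Sampling single dyadic cells inside blocks gives $h=1/p$.

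For the lower bounds, we give a planar Gaussian process a preferred sense of rotation, of relative strength $N^{-1/2}$. No adaptive design can reliably detect its sign. For $h_*<1/2$ the rotation sits at one high frequency. For $h_*=1/2$ it is spread over about $\log N$ octaves, whose mean areas add up while the information per observation stays bounded. Complete proofs are in Appendices~\ref{app:upper}--\ref{app:lower}.
\end{proof}

\begin{remark}
Part (iii) with $\kappa=\gamma$ shows that, for $h_*<1/2$, the exponents in \eqref{eq:old} are the best possible on a uniform grid. The gain in \eqref{eq:new} therefore requires a change of observation times. The analogue of (iii) for independent Gaussian components is due to Huber \cite{Hu}.
\end{remark}

Inverting \eqref{eq:rate} gives the number of observations needed.

\begin{corollary}[Sample complexity]
In the setting of Theorem~\ref{thm:minimax}, let $\tau>0$ be small and let $v(K)$ be at most a sufficiently small multiple of $\tau$. The least $N$ with $\mathcal R(K,N;\cP)\le\tau$ has order
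\[
\tau^{-1-(2-4h_*)/\kappa}\quad(h_*<\tfrac12),\qquad \tau^{-1}\log^2(1/\tau)\quad(h_*=\tfrac12),\qquad \tau^{-1}\quad(h_*>\tfrac12).
\]
\end{corollary}

For example, let $v(K)=K^{-\eta}$, $\kappa=\gamma<1$ and $p\ge4/(1+\gamma)$. The allocation in \cite{Sa} uses $\tau^{-1/\gamma-1/\eta}$ observations. On a trajectory of the same length, $\tau^{-1/\gamma}$ are necessary and sufficient. Dependence determines how long the trajectory must be, but it does not affect the order of the number of observations.

\section{Fractional Ornstein--Uhlenbeck Processes}\label{sec:fou}

Let $X$ be stationary fOU with $d\ge2$ independent coordinates and Hurst index $H\in(1/4,1)$, and let $g=\min(2H,4H-1)$. By \cite{Sa}, Assumptions~\ref{a:M}--\ref{a:G} hold with summable dependence for every $\gamma<g$. By \cite[Thm.~4.4]{Sb}, for $M\in\{4,5\}$ the block average has mean-squared error at most $C(\delta^{2g}+1/K)$ on every mesh, and this order is exact on small meshes. For these $M$ we may therefore take $\kappa=2\gamma$. Theorem~\ref{thm:upper} now gives the following.

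\begin{corollary}
For $H>1/2$ and every $M$, some $(K,N)$-procedure has $\MSE\le C(K^{-1}+N^{-1})$. For $H\le1/2$, $M\in\{4,5\}$ and any $\eps>0$, some $(K,N)$-procedure has $\MSE\le C(K^{-1}+N^{-2g/(1+g)+\eps})$.
\end{corollary}

The table compares the exponents of $1/N$ at $M=4$ when $K$ may be chosen freely. Arbitrarily small losses are suppressed.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$H=0.4$&$H=0.5$&$H=0.6$\\
\midrule
Bound of \cite{Sa}&$3/8$&$1/2$&$6/11$\\
Exact rate of the block average \cite{Sb}&$6/11$&$2/3$&$12/17$\\
Theorem~\ref{thm:upper}&$3/4$&$1$&$1$\\
\bottomrule
\end{tabular}
\end{center}
The last row consists of upper bounds. Theorem~\ref{thm:minimax} concerns the whole class and makes no claim about the fOU family alone.

\section{Discussion}\label{sec:disc}

The minimax risk is the sum of a term in the length of the trajectory and a term in the number of observations. The procedures need freedom to choose the observation times, and they use the exponents $\gamma$, $\kappa$ and $p$. The times can be drawn in advance, since adaptivity does not improve the rate.

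Three cases are not completely settled. For $p=2$ and $\gamma\le1$, our upper bound over $\cP$ is $N^{-1}\log^2N$, while Appendix~\ref{app:lower} gives only the lower bound $N^{-1}$. For $M\ge4$ and $2\le p<4/(1+\gamma)$, we do not know whether Assumption~\ref{a:S} is needed to improve on $h=(1+\gamma)/4$. Under non-summable strong mixing, the term in $K$ keeps the arbitrarily small loss of \cite{Sa}. We have not tracked the growth of the constants in $M$.

\appendix

\section{Proof of the Upper Bound}\label{app:upper}

Since $|\Sigma|\le C$, the output $0$ suffices for bounded $N$. So let $N$ be large. For $h\in\{(1+\gamma)/4,\beta\}$ put
\[
L=\Bigl\lfloor\frac{\log_2(N/8)}{\kappa+(2-4h)_+}\Bigr\rfloor,\qquad \delta=2^{-L},\qquad \Lambda=\sum_{l=0}^L2^{l(1-2h)} .
\]
Summing the series gives
\begin{equation}\label{eq:choice}
\delta^\kappa+\Lambda^2/N\le Cr_h(N).
\end{equation}
If $\E[\widehat\Sigma\mid X]=\bar Y_K^\delta$, then orthogonality and Assumption~\ref{a:W} give
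\begin{equation}\label{eq:split}
\E|\widehat\Sigma-\Sigma|^2\le\E|\widehat\Sigma-\bar Y^\delta_K|^2+C\bigl(\delta^\kappa+v(K)\bigr).
\end{equation}
It remains to make the first term at most $C\Lambda^2/N$ within the budget.

\subsection{Sampling Blocks}

Let $h=(1+\gamma)/4$. Put $D^0_k=S^1_{k-1,k}$ and $D^l_k=S^{2^{-l}}_{k-1,k}-S^{2^{1-l}}_{k-1,k}$ for $l\ge1$. Assumptions~\ref{a:M} and~\ref{a:G} give $\E|D^l_k|^2\le C2^{-\gamma l}$. Draw independent uniform indices $k(l,i)\in\{1,\dots,K\}$, independently of $X$, and set
\[
\widehat\Sigma=\sum_{l=0}^L\frac1{N_l}\sum_{i=1}^{N_l}D^l_{k(l,i)},\qquad N_l=\Bigl\lceil\frac{N2^{-2hl}}{4\Lambda}\Bigr\rceil .
\]
Here $\kappa+(2-4h)_+\ge\gamma+(1-\gamma)_+\ge1$, so $2^L\le N/8$. The number of observations is therefore at most $\sum_l2^{l+1}N_l\le2^{L+2}+N/2\le N$. Given $X$, the summands are independent and $\widehat\Sigma$ has mean $\bar Y^\delta_K$. Since $2h-\gamma=1-2h$,
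\[
\E|\widehat\Sigma-\bar Y^\delta_K|^2\le C\sum_{l=0}^L\frac{2^{-\gamma l}}{N_l}\le\frac{C\Lambda^2}N .
\]
With \eqref{eq:choice} and \eqref{eq:split}, this proves the first assertion of Theorem~\ref{thm:upper}.

\subsection{Sampling Cells}

Now let $h=\beta$.

\begin{proposition}\label{prop:sparse}
Under Assumptions~\ref{a:M}, \ref{a:G} and~\ref{a:S} there is a randomized $\widehat Y$ with $\E[\widehat Y\mid X]=S^\delta_{0,1}$ and $\E|\widehat Y|^2\le C$. It uses $X$ at no more than $2+3Z$ non-adaptive times in $[0,1]$, where $Z$ is a sum of independent Bernoulli variables with $\E Z\le\Lambda^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: an exact recursion.} Let $x_t=X_t-X_0$. For grid points $s\le t$ define
\[
Q_{s,t}=e^{x_s}S^\delta_{s,t}e^{-x_t},\qquad E_{s,t}=e^{x_s}e^{x_t-x_s}e^{-x_t}.
\]
Both are signatures of closed loops, so they lie in $1+\cN$. Also $Q_{s,u}Q_{u,t}=Q_{s,t}$.

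A cell of generation $l\le L$ is a dyadic interval $I=[s_I,t_I]\subset[0,1]$ of length $2^{-l}$. Subscripts $-$ and $+$ refer to its left and right halves. Put
\[
a_I=E_I-1,\qquad R_I=Q_I-E_I,\qquad \tau_I=E_-E_+-E_I .
\]
These lie in $\cN$, and $R_I=0$ in generation $L$. Expanding $Q_I=Q_-Q_+$ gives
\begin{equation}\label{eq:rec}
R_I=R_-+R_++R_-R_++\bigl(\tau_I+R_-a_++a_-R_+\bigr).
\end{equation}

The element $a_I$ is a polynomial in $x_{s_I}$ and the increment over $I$, and it vanishes with that increment. If $y_\pm$ are the increments over the halves, then $\tau_I=e^{x_{s_I}}(e^{y_-}e^{y_+}-e^{y_-+y_+})e^{-x_{t_I}}$, and every monomial of the middle factor contains both $y_-$ and $y_+$. Hence Assumptions~\ref{a:M} and~\ref{a:S} give, in generation $l$,
\begin{equation}\label{eq:sizes}
a_I=O(2^{-\beta l}),\quad \tau_I=O(2^{-2\beta l}),\quad |R_I|_{M-2}=O(2^{-\beta l}),\quad |Q_{s,t}|_{M-2}=O(1).
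\end{equation}

\emph{Step 2: randomization.} Select each cell of generation $l<L$ independently with probability $q_l=\min(1,\Lambda2^{-2\beta l})$. Let $w_I=1/q_l$ if $I$ is selected and $w_I=0$ otherwise. Set $\widehat R_I=0$ in generation $L$, and recursively
\begin{equation}\label{eq:rechat}
\widehat R_I=\widehat R_-+\widehat R_++\widehat R_-\widehat R_++w_IB_I,\qquad B_I=\tau_I+\widehat R_-a_++a_-\widehat R_+ .
\end{equation}
Since $S^\delta_{0,1}=(1+R_{[0,1]})e^{x_1}$, we define $\widehat Y=(1+\widehat R_{[0,1]})e^{x_1}$.

At an unselected cell, \eqref{eq:rechat} uses no value of the path. So only $X_0$, $X_1$ and three values for each selected cell are needed. The number $Z$ of selected cells has mean $\sum_{l<L}2^lq_l\le\Lambda^2$.

\emph{Step 3: orthogonality.} Let $\zeta_I=\widehat R_I-R_I\in\cN$ and $\xi_I=w_I-1$. The expansion that gave \eqref{eq:rec} turns \eqref{eq:rechat} into $Q_I+\zeta_I=(Q_-+\zeta_-)(Q_++\zeta_+)+\xi_IB_I$. Iterating,
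\begin{equation}\label{eq:unroll}
\zeta_I=\sum_{J\subset I}Q_{s_I,s_J}\,\eta_J\,Q_{t_J,t_I},\qquad \eta_J=\zeta_{J-}\zeta_{J+}+\xi_JB_J,
\end{equation}
where $J$ ranges over cells of generation less than $L$.

Fix $X$ and write $\E_w$ for expectation over the selection. The products $\xi_{\mathcal A}=\prod_{J\in\mathcal A}\xi_J$, over nonempty sets $\mathcal A$ of cells, are centered and mutually orthogonal. By induction from the finest generation, $\zeta_I$ is a linear combination of those $\xi_{\mathcal A}$ whose cells lie in $I$. In the same induction, $\eta_J$ is a linear combination of those $\xi_{\mathcal A}$ for which $J$ is the smallest cell containing every member of $\mathcal A$. Thus $\E_w\zeta_I=0$, which proves unbiasedness, and the terms of \eqref{eq:unroll} are orthogonal under $\E_w$.

\emph{Step 4: variance.} Put
\[
V^m_I=\E_w|\zeta_I|_m^2,\qquad \Lambda_l=\sum_{j=l}^L2^{j(1-2\beta)},\qquad u_l=2^{-l}\Lambda_l/\Lambda .
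\]
Since $\Lambda_l\le\Lambda$ and $\Lambda_l\le2^{l(1-2\beta)}\Lambda$, we have $u_l\le\min(2^{-l},2^{-2\beta l})$. We claim that $V^m_I=O(u_l)$ in generation $l$, uniformly in $L$.

For $m\le1$ we have $V^m_I=0$. Let $2\le m\le M$, assume the claim for $m-2$, and let $J$ have generation $j$. The variables $\zeta_{J-}$, $\zeta_{J+}$ and $\xi_J$ are independent given $X$, and $\E_w\xi_J^2=q_j^{-1}-1\le2^{2\beta j}/\Lambda$. By \eqref{eq:degree},
\[
\E_w|\eta_J|^2_m\le CV^{m-2}_{J-}V^{m-2}_{J+}+\frac{C2^{2\beta j}}{\Lambda}\Bigl(|\tau_J|^2+\sum_\pm|a_{J\mp}|^2\bigl(|R_{J\pm}|_{m-2}^2+V^{m-2}_{J\pm}\bigr)\Bigr).
\]
By \eqref{eq:sizes} and H\"older's inequality, this is $O(u_{j+1}^2+2^{-2\beta j}/\Lambda)$. Because $\eta_J\in\cN$, the factors $Q$ in \eqref{eq:unroll} enter only through degrees at most $m-2$. Orthogonality and \eqref{eq:sizes} therefore give
\[
V^m_I=O\Bigl(\sum_{j=l}^{L-1}2^{j-l}\bigl(u_{j+1}^2+2^{-2\beta j}/\Lambda\bigr)\Bigr)=O(u_l),
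\]
where we used $u_{j+1}^2\le4^{-j}\Lambda_l/\Lambda$ for $j\ge l$. The induction has at most $M/2$ steps, so the constants do not depend on $L$.

Finally, $\widehat Y=S^\delta_{0,1}+\zeta_{[0,1]}e^{x_1}$ and $u_0=1$, while $\E|S^\delta_{0,1}|^2\le C$ by Assumptions~\ref{a:M} and~\ref{a:G}.
\end{proof}

\subsection{Completion of Proof}

Suppose that $h_*=\beta$ and that Assumption~\ref{a:S} holds. Let $n_0=\lfloor N/(10\Lambda^2)\rfloor$, which is positive for large $N$ by \eqref{eq:choice}. Apply Proposition~\ref{prop:sparse} independently to $n_0$ uniformly drawn blocks and average the results. The average has conditional mean $\bar Y^\delta_K$, and the first term of \eqref{eq:split} is at most $C/n_0\le C\Lambda^2/N$.

The total number $Z'$ of selected cells has mean and variance at most $N/10$. By Chebyshev's inequality, $\mathbb P(2n_0+3Z'>N)\le4/N$. On this event, which depends only on the seed, we observe nothing and output $0$. The budget then holds surely, and the risk grows by at most $4|\Sigma|^2/N$. This proves Theorem~\ref{thm:upper}. \qed

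\section{Verification of the Assumptions for Two Gaussian Families}\label{app:families}

From now on $h=h_*$. We identify the first two coordinates with $\mathbb C$ and set the others to zero. Let $W=W^1+iW^2$ be a two-sided planar Brownian motion. For a compactly supported complex kernel $k\in L^2$, put
\[
U[k]_t=\int k(t-u)\,dW_u .
\]
This process is stationary and Gaussian. We use $\E\bigl[\overline{\int f\,dW}\int g\,dW\bigr]=2\int\bar fg$. The area $\Ar_{s,t}=\frac12\Imag\int_s^t\overline{(X_u-X_s)}\circ dX_u$ is half the difference of the coefficients of the words $12$ and $21$ in $S_{s,t}$.

In both families $X_t$ depends only on the noise in $[t-1,t]$. Once Assumptions~\ref{a:M} and~\ref{a:G} are checked, every form of Assumption~\ref{a:D} holds and $\bar Y^\delta_K$ has variance at most $C/K$. Assumption~\ref{a:W} then reduces to
\begin{equation}\label{eq:weak}
|\E(S_{0,1}-S^\delta_{0,1})|\le C\delta^{\kappa/2}.
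\end{equation}
For grid points $s<t$ and $t_i=i\delta$, Chen's identity gives
\begin{equation}\label{eq:tel}
S_{s,t}-S^\delta_{s,t}=\sum_{s\le t_i<t}S^\delta_{s,t_i}D_iS_{t_{i+1},t},\qquad D_i=S_{t_i,t_{i+1}}-e^{X_{t_{i+1}}-X_{t_i}}\in\cN .
\end{equation}

\subsection{Auxiliary Estimates}

Both lemmas are standard. We prove them in the form needed.

\begin{lemma}\label{lem:chain}
Let $\varrho(s,t)$ be the distance between the values at $s$ and $t$ of a continuous random path in a metric space, and let $q\ge1$. Suppose that $\varrho(s,t)=O(\ell^{1/q}\omega(\ell))$ for $\ell=t-s\le1$, where $\sup_{\ell\le1}\sum_{j\ge0}\omega(2^{-j}\ell)\le C$. Then the $q$-variation on $[s,t]$ is $O(\ell^{1/q})$.
\end{lemma}

\begin{proof}
By continuity it suffices to consider partitions by dyadic points of $[s,t]$. Each interval of such a partition is a union of dyadic cells, with at most two from each generation. By Minkowski's inequality, the $q$-variation is at most $2\sum_j(\sum_I\varrho(I)^q)^{1/q}$, where $I$ runs over generation $j$. For $r\ge q$, the $j$th term has $L^r$ norm at most $C_r\ell^{1/q}\omega(2^{-j}\ell)$.
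\end{proof}

\begin{lemma}\label{lem:cluster}
Let $\mathcal F_1,\dots,\mathcal F_n$ be $\sigma$-fields such that subfamilies whose index sets are at distance at least four are independent. For $j\le m\le M$, let $a^j_i$ be $\mathcal F_i$-measurable elements of the tensor algebra with $a^j_i=O(x_jn^{-1/2})$ and $|\E a^j_i|\le Cx_j/n$. Then
\[
\sum_{i_1<\dots<i_m}a^1_{i_1}\cdots a^m_{i_m}=O(x_1\cdots x_m).
\]
\end{lemma}

\begin{proof}
By taking coordinates and normalizing, we may assume that the variables are real and that $x_j=1$. Expand an even moment of the sum. In each term, group the factors into clusters, which are the connected components of the relation $|i-i'|\le3$. The expectation factorizes over clusters. A cluster with one factor contributes at most $C/n$, and a cluster with $b\ge2$ factors contributes at most $Cn^{-b/2}\le C/n$. There are boundedly many groupings, and each cluster can be placed in at most $Cn$ ways.
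\end{proof}

\subsection{Rotation at One Frequency}

Let $\chi(u)=\min(u,2-u)_+$.

\begin{proposition}\label{prop:sub}
Let $h<1/2$, $\lambda\ge3$ and $|\eps|\le\frac12\lambda^{2h-1-\kappa/2}$. Put
\[
k_\eps(u)=\chi(u)+i\eps\chi(u-1),\qquad X_t=\lambda^{-h}U[k_\eps]_{\lambda t}.
\]
Then Assumptions~\ref{a:M}--\ref{a:S} hold with constants independent of $\lambda$ and $\eps$. Moreover, $\E\Ar_{0,1}=\eps\lambda^{1-2h}$, and the Fourier transform satisfies $\bigl|\partial_\eps|\hat k_\eps|^2\bigr|\le4|\hat k_\eps|^2$.
\end{proposition}

\begin{proof}
With $\hat k(\xi)=\int k(u)e^{-i\xi u}du$, we have $|\hat k_\eps|^2=|\hat\chi|^2|1+i\eps e^{-i\xi}|^2$. This gives the last claim, since $|\eps|\le1/2$.

From $(1+\gamma)/4\le h<1/2$ we get $\gamma/2\le\kappa/2\le\gamma<1$ and $h\ge\gamma/2$, and also
\begin{equation}\label{eq:exps}
\lambda^{-2h}\le\lambda^{-(1+\gamma)/2},\qquad |\eps|\lambda^{-2h}+\lambda^{-4h}\le2\lambda^{-1-\kappa/2}.
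\end{equation}
Write $k=k_\eps$. The process $U[k]$ is $C^1$ with derivative $U[k']$. Hence $X_t=O(\lambda^{-h})$, and the path has length $O(\lambda^{1-h}\ell)$ over a time $\ell$. The same length bound holds for an interpolant between grid points.

\emph{Step 1: mean area.} We have
\[
\E\Ar_{0,\ell}=\lambda^{-2h}\int_0^{\lambda\ell}\Imag\int\overline{\bigl(k(u)-k(u-t)\bigr)}\,k'(u)\,du\,dt .
\]
The imaginary part is linear in $\eps$, and $\chi$ is Lipschitz. Therefore
\begin{equation}\label{eq:area}
|\E\Ar_{0,\ell}|\le C|\eps|\lambda^{-2h}(\lambda\ell)^2,\qquad\text{and similarly}\qquad|\E\Imag\bar X_sX_t|\le C|\eps|\lambda^{-2h}.
\end{equation}
For $\lambda\ell\ge3$, the double integral of $\overline{k(u-t)}k'(u)$ equals $-\int|k|^2$, which is real. Also $\Imag\int\bar kk'=-2\eps\int\chi(u-1)\chi'(u)\,du=\eps$. This gives $\E\Ar_{0,1}=\eps\lambda^{1-2h}$.

\emph{Step 2: products of loops.} Let $1/\lambda\le\ell=t-s\le1$. For the true path, cut $[s,t]$ into pieces with durations in $[1/\lambda,4/\lambda]$. For an interpolant with $\delta\le1/\lambda$ and grid points $s,t$, do the same with cuts at grid points. For an interpolant with $\delta>1/\lambda$, use the grid cells as pieces. There are at most $n=\lceil\lambda\ell\rceil$ pieces.

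To the $i$th piece $[u,u']$ attach $a_i=e^{X_u}S_{u,u'}e^{-X_{u'}}-1\in\cN$, and pad the sequence with zeros to length $n$. Define $a_i^\delta$ in the same way from $S^\delta$. Then
\begin{equation}\label{eq:loops}
S_{s,t}=e^{-X_s}\,\Pi\,e^{X_t},\qquad\Pi=\prod_i(1+a_i),
\end{equation}
and likewise for $S^\delta_{s,t}$ with a product $\Pi^\delta$. The variables of a piece depend only on the noise in $[\lambda u-3,\lambda u']$, so the independence hypothesis of Lemma~\ref{lem:cluster} holds.

Each loop has length $O(\lambda^{-h})$, so $\pi_ma_i=O(\lambda^{-mh})$. The component $\pi_2a_i$ is antisymmetric, with area $\Ar_{u,u'}+\frac12\Imag\bar X_uX_{u'}$. For $a^\delta_i$ one subtracts the areas of the grid cells in the piece; if $\delta>1/\lambda$, this removes $\Ar_{u,u'}$ entirely. In every case \eqref{eq:area} bounds the mean by $C|\eps|\lambda^{-2h}$. Degree three has mean zero, because $X$ and $-X$ have the same law. By \eqref{eq:exps},
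\begin{equation}\label{eq:ai}
a_i=O(\lambda^{-(1+\gamma)/2}),\qquad|\E a_i|\le C\lambda^{-1-\kappa/2},
\end{equation}
and the same holds for $a^\delta_i$.

\emph{Step 3: stability and moments.} For $\ell\le1/\lambda$, the length bound gives $S^\delta_{s,t}-1=O(\ell^h)$. For $\ell\ge1/\lambda$, expand $\Pi^\delta$ and apply Lemma~\ref{lem:cluster} with $x_j=\ell^{1/2}$. This gives $\Pi^\delta-1=O(\ell^{1/2})$, so $S^\delta_{s,t}-1=O(\lambda^{-h}+\ell^{1/2})=O(\ell^h)$. Since $\beta\le h$, Assumption~\ref{a:S} holds.

Up to degree three, $\Pi=1+\sum_ia_i$. For $\ell\ge1/\lambda$, the lemma with $m=1$ gives
\[
\pi_2\Pi=O\bigl(\lambda^{-2h}(\lambda\ell)^{1/2}+\ell\bigr),\qquad\pi_3\Pi=O\bigl(\lambda^{-3h}(\lambda\ell)^{1/2}\bigr).
\]
By \eqref{eq:loops}, the step-three Carnot--Carath\'eodory norm of $S_{s,t}$ is then $O(\lambda^{-h}(\lambda\ell)^{1/4}+\ell^{1/2})$. Together with the length bound, this shows that it is $O(\ell^h\omega(\ell))$ for all $\ell\le1$, where
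\[
\omega(\ell)=\min\{(\lambda\ell)^{1-h},(\lambda\ell)^{1/4-h}\}+\ell^{1/2-h}.
\]
Because $1/4<h<1/2$, the dyadic sums of $\omega$ are bounded uniformly in $\lambda$. Lemma~\ref{lem:chain} with $q=1/h<4$ bounds the homogeneous $q$-variation by $O(\ell^h)$. Since $p\ge q$, extending to step $\lfloor p\rfloor$ gives Assumption~\ref{a:M}.

\emph{Step 4: discretization.} Take $[s,t]=[0,1]$ and $\theta=\min(1,\lambda\delta)$. We claim that
\begin{equation}\label{eq:pidiff}
\Pi-\Pi^\delta=O(\theta\lambda^{-\gamma/2}),\qquad|\E(\Pi-\Pi^\delta)|\le C\theta\lambda^{-\kappa/2}.
\end{equation}

If $\delta>1/\lambda$, expand $\Pi-1$ and $\Pi^\delta-1$ separately and use Lemma~\ref{lem:cluster} with $x_j=\lambda^{-\gamma/2}$. By \eqref{eq:ai}, the linear terms are $O(\lambda^{-\gamma/2})$ and have mean at most $C\lambda^{-\kappa/2}$. All other terms are $O(\lambda^{-\gamma})$, and $\gamma\ge\kappa/2$.

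If $\delta\le1/\lambda$, use the same pieces for both products. A piece contains at most $4/\theta$ cells, and for each cell the element $D$ in \eqref{eq:tel} has $\pi_mD=O((\theta\lambda^{-h})^m)$. Since $D\in\cN$, we obtain $\pi_m(a_i-a^\delta_i)=O(\theta\lambda^{-mh})$. In degree two this difference is the sum of the cell areas, whose mean is at most $C\theta|\eps|\lambda^{-2h}$ by \eqref{eq:area}. In degree three the mean is zero. So $a_i-a^\delta_i$ satisfies \eqref{eq:ai} with an extra factor $\theta$. Now expand $\Pi-\Pi^\delta$ and telescope, so that each ordered product contains exactly one factor $a_i-a^\delta_i$. The preceding argument applies with the extra factor $\theta$, which proves \eqref{eq:pidiff}.

By \eqref{eq:loops}, $S_{0,1}-S^\delta_{0,1}=\Pi-\Pi^\delta+O(\theta\lambda^{-h-\gamma/2})$, and $h+\gamma/2\ge\kappa/2$. Finally, $\theta\lambda^{-b}\le\delta^b$ for $0\le b\le1$. This gives Assumption~\ref{a:G} and \eqref{eq:weak}.
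\end{proof}

\subsection{Rotation across Many Frequencies}

If $h=1/2$ and $p\ne2$, then $\gamma=1$ and $p>2$. For small $\eps_0>0$ define, on $[0,1]$,
\[
\varphi(u)=1-u,\qquad\psi(u)=\log\frac{1+\eps_0}{u+\eps_0},
\]
and let both functions vanish elsewhere. Since $0\le\psi(u)\le\log(1/u)$, we have $\int\psi\le1$.

\begin{proposition}\label{prop:crit}
Let $p>2$, let $\eps_0$ be below a small absolute constant, and let $|\eps|\le\eps_0$. Put $k_\eps=\varphi+i\eps\psi$ and $X=U[k_\eps]$, with its Stratonovich lift. Then Assumptions~\ref{a:M}--\ref{a:S} hold with $\gamma=1$ and every $\kappa\in[1,2]$, with constants independent of $\eps$ and $\eps_0$. Moreover, for an absolute constant $A$,
\[
\E\Ar_{0,1}=-\eps\Bigl(\log(1+1/\eps_0)-2\int\psi\Bigr),\qquad\bigl|\partial_\eps|\hat k_\eps|^2\bigr|\le A|\hat k_\eps|^2 .
\]
\end{proposition}

\begin{proof}
Write $k=k_\eps$, and let $k'$ be its derivative on $(0,1)$, extended by zero. Then $k(1)=0$, $|k(0)|\le2$ and $|k'|\le2$. The stochastic Fubini theorem gives
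\[
dX_t=k(0)\,dW_t+b_t\,dt,\qquad b_t=U[k']_t=O(1).
\]

\emph{Step 1: mean area.} The It\^o correction to $\int\bar X\circ dX$ is real, and $X_0$ and $X_1$ are independent. Hence
\[
\E\Ar_{0,1}=\Imag\int\bar kk'=\eps\int_0^1(\varphi\psi'-\psi\varphi')=\eps\Bigl(-\psi(0)+2\int\psi\Bigr).
\]

\emph{Step 2: spectrum.} Integration by parts gives
\[
i\xi\hat\varphi(\xi)=1-\int_0^1e^{-i\xi u}\,du,\qquad i\xi\hat\psi(\xi)=\psi(0)-\int_0^1\frac{e^{-i\xi u}}{u+\eps_0}\,du .
\]
The first expression is nonzero for $\xi\ne0$ and differs from $1$ by at most $2/|\xi|$. As $\hat\varphi(0)=1/2$, it follows that $|\hat\varphi|\asymp(1+|\xi|)^{-1}$. Also $|\hat\psi|\le\min(1,2\psi(0)/|\xi|)\le C\psi(0)|\hat\varphi|$.

The imaginary part of $i\xi\hat\psi$ is $\int_0^1\sin(\xi u)(u+\eps_0)^{-1}du$. Its modulus is at most $3$: the range $u\le1/|\xi|$ contributes at most $1$, and the rest contributes at most $2$ by the second mean value theorem. Since $|\xi^2\hat\psi\overline{\hat\varphi}-i\xi\hat\psi|\le2|\hat\psi|\le2$, we get $|\Imag(\hat\psi\overline{\hat\varphi})|\le\min(1,5\xi^{-2})\le C|\hat\varphi|^2$. Now
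\[
|\hat k_\eps|^2=|\hat\varphi|^2-2\eps\Imag(\hat\psi\overline{\hat\varphi})+\eps^2|\hat\psi|^2 .
\]
For small $\eps_0$ this is at least $|\hat\varphi|^2/2$. Its derivative in $\eps$ is bounded in modulus by $C(1+\eps_0\psi(0)^2)|\hat\varphi|^2\le C|\hat\varphi|^2$.

\emph{Step 3: moments.} Consider an iterated Stratonovich integral over a time $\ell\le1$. Suppose that each differential is either a component of $dW$, of weight $\ell^{1/2}$, or $c_t\,dt$ with $c$ adapted and $c_t=O(x)$, of weight $x\ell$. Then the integral is $O(\text{product of the weights})$. This follows by induction on the order, after conversion to It\^o form, from the Burkholder--Davis--Gundy and H\"older inequalities. In particular, $\pi_mS_{s,t}=O(\ell^{m/2})$. Lemma~\ref{lem:chain} with $q=p$ and $\omega(\ell)=\ell^{1/2-1/p}$ gives Assumption~\ref{a:M}.

\emph{Step 4: strong error and stability.} By Step 3, $D_i=\mathsf A_i+O(\delta^{3/2})$, where $\mathsf A_i=O(\delta)$ is the antisymmetric second level of $k(0)W$ over the $i$th cell. It is centered and depends only on the noise in that cell. Rewrite \eqref{eq:tel} as
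\[
S_{s,t}-S^\delta_{s,t}=\Bigl(\sum_iS^\delta_{s,t_i}\bigl(D_iS_{t_i,t_{i+1}}^{-1}\bigr)S_{s,t_i}^{-1}\Bigr)S_{s,t},
\]
where $D_iS_{t_i,t_{i+1}}^{-1}=\mathsf A_i+O(\delta^{3/2})$ lies in $\cN$.

We show by induction on $m$ that $|S_{s,t}-S^\delta_{s,t}|_m=O((\delta\ell)^{1/2})$ for all grid points, where $\ell=t-s\le1$. This is trivial for $m\le1$. In degree $m$, the right side involves $S^\delta$ only up to degree $m-2$, where it is $O(1)$ by induction. The terms with $\mathsf A_i$ are martingale differences, so their sum is $O(\delta(\ell/\delta)^{1/2})$ by Burkholder's inequality. The other terms sum to $O(\ell\delta^{1/2})$. This completes the induction, and it proves Assumption~\ref{a:G} with $\gamma=1$ and Assumption~\ref{a:S}.

\emph{Step 5: weak error.} Fix a cell $i$, and let $\mathcal G$ be generated by the noise outside it. Call a variable odd if it changes sign when the noise in the cell is negated. Odd variables have mean zero. Write $b=b^\circ+b^\sharp$, where $b^\sharp_t$ is the part of the Wiener integral $b_t$ over the cell. Both parts are adapted. The part $b^\circ=O(1)$ is $\mathcal G$-measurable, and $b^\sharp=O(\delta^{1/2})$ is odd. Expanding in $dW$, $b^\circ dt$ and $b^\sharp dt$, Step 3 gives
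\[
S_{t_{i+1},1}=F_0+F_1+O(\delta),\qquad D_i=\mathsf A_i+G_1+O(\delta^2).
\]
Here $F_0=O(1)$ collects the terms without $b^\sharp$ and is $\mathcal G$-measurable. The term $F_1=O(\delta^{1/2})$ collects those with exactly one $b^\sharp$ and is odd. The term $G_1=O(\delta^{3/2})$ collects those made of three factors $dW$, or of one $dW$ and one $b^\circ dt$, and it is odd as well.

The prefix $P=S^\delta_{0,t_i}=O(1)$ is $\mathcal G$-measurable, and the $i$th term of \eqref{eq:tel} equals
\[
P\mathsf A_iF_0+P(\mathsf A_iF_1+G_1F_0)+O(\delta^2).
\]
The first summand has mean zero by independence. The second is odd, because negating the noise leaves $\mathsf A_i$ unchanged. Summing over the $1/\delta$ cells gives \eqref{eq:weak} with $\kappa=2$, and hence with every smaller $\kappa$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

We use Le Cam's two-point bound \cite[Ch.~2]{Ts}. If two laws have targets at distance at least $D$ and induce laws $P_0,P_1$ on the data, then every estimator has, under one of them, risk at least
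\begin{equation}\label{eq:lecam}
\frac{D^2}4\int\min(dP_0,dP_1).
\end{equation}
We call the integral the overlap.

\subsection{Information under Adaptive Sampling}

An adaptive design can look where the conditional mean is most sensitive to the parameter. The next lemma shows that the total gain from doing so is linear in the number of observations. A drift identity of a similar kind, for a scale parameter, appears in \cite{Wa}.

\begin{lemma}\label{lem:fisher}
Consider a centered real Gaussian process on a compact metric space, with continuous, strictly positive definite covariance $C_\eps$ that is continuously differentiable in $\eps\in[-\eps_0,\eps_0]$. Suppose that $-AC_\eps\le\partial_\eps C_\eps\le AC_\eps$ as quadratic forms. Then the values at $n$ distinct, adaptively chosen points have Fisher information at most $\frac32A^2n$. If $\frac32A^2n\eps_0^2\le1$, their laws under $\pm\eps_0$ have overlap at least $1/8$.
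\end{lemma}

\begin{proof}
Condition on the seed. The $j$th point is then a function $t_j(y_1,\dots,y_{j-1})$ of the earlier values, and this function does not depend on $\eps$. By successive conditioning, the conditional law of each value is the one it would have if the points were fixed (see also \cite{TWW}). So the density $f_\eps(y)$ of the data is the centered Gaussian density with covariance matrix $\Gamma=(C_\eps(t_i,t_j))_{i,j}$, evaluated at $y$.

Fix $\eps$, and let $\mathcal H$ be the Hilbert space generated by point evaluations under $C_\eps$. The form $\partial_\eps C_\eps$ defines a self-adjoint operator $\Theta$ on $\mathcal H$ with $\|\Theta\|\le A$. Apply the Gram--Schmidt process to the chosen evaluations to get $e_1,\dots,e_n$, and let $z_1,\dots,z_n$ be the corresponding standardized innovations. The vector $e_j$ is determined by the first $j-1$ observations, and given these, $z_j$ is standard normal. Put $g_j=\sum_{i\le j}z_ie_i$ and $m_j=\langle e_j,\Theta g_{j-1}\rangle$. The score is
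\[
\tfrac12y^\top\Gamma^{-1}(\partial_\eps\Gamma)\Gamma^{-1}y-\tfrac12\operatorname{tr}(\Gamma^{-1}\partial_\eps\Gamma)
=\sum_{j=1}^n\Bigl(\tfrac12\langle e_j,\Theta e_j\rangle(z_j^2-1)+m_jz_j\Bigr).
\]
The summands are martingale differences, so the information is at most $\frac12A^2n+\sum_j\E m_j^2$.

Let $P_j$ project onto the orthogonal complement of $e_1,\dots,e_j$, and put $\rho_j=P_j\Theta g_j$, with $\rho_0=0$. Then $m_j=\langle e_j,\rho_{j-1}\rangle$ and $\rho_j=P_j\rho_{j-1}+z_jP_j\Theta e_j$. The vectors $P_j\rho_{j-1}$ and $P_j\Theta e_j$ are determined before $z_j$ is seen. Hence
\[
\E\|\rho_j\|^2\le\E\|\rho_{j-1}\|^2-\E m_j^2+A^2 .
\]
Summing gives $\sum_j\E m_j^2\le A^2n$, which proves the first claim.

By the Cauchy--Schwarz inequality in $\eps$ and Tonelli's theorem,
\[
\int\bigl(\sqrt{f_{\eps_0}}-\sqrt{f_{-\eps_0}}\bigr)^2\le2\eps_0\int_{-\eps_0}^{\eps_0}\int\bigl(\partial_\eps\sqrt{f_\eps}\bigr)^2\,dy\,d\eps\le\tfrac32A^2n\eps_0^2\le1 .
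\]
So $\int\sqrt{f_{\eps_0}f_{-\eps_0}}\ge1/2$. The overlap is at least half the square of this integral. Averaging over the seed completes the proof.
\end{proof}

\subsection{The Budget Term}

We may assume that a procedure observes exactly $N$ distinct times, by replacing repeated or missing queries with unused times. It then sees $n=2N$ real values of a planar process. For complex $c_j$,
\[
\operatorname{Var}\Bigl(\Real\sum_jc_jU[k]_{t_j}\Bigr)=\frac1{2\pi}\int\Bigl|\sum_jc_je^{i\xi t_j}\Bigr|^2|\hat k(\xi)|^2\,d\xi .
\]
Our kernels have $\hat k\ne0$ almost everywhere. So the covariances are strictly positive definite, and the spectral bounds of Appendix~\ref{app:families} give the hypothesis of Lemma~\ref{lem:fisher}. The minimax risk is nonincreasing in $N$, so it suffices to treat large $N$.

\emph{Case $h<1/2$.} In Proposition~\ref{prop:sub} take $\lambda=N^{1/(\kappa+2-4h)}$, so that $\lambda^{2h-1-\kappa/2}=N^{-1/2}$, and take $\eps=\pm\frac18N^{-1/2}$. Lemma~\ref{lem:fisher} applies with $A=4$. The mean areas are $\pm\frac18\lambda^{-\kappa/2}$, so \eqref{eq:lecam} gives risk at least $c\lambda^{-\kappa}=c\,r_h(N)$.

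\emph{Case $h=1/2$.} In Proposition~\ref{prop:crit} take $\eps=\pm\eps_0$, where $\eps_0=c_0N^{-1/2}$ and $3A^2c_0^2\le1$. The mean areas differ by at least $cN^{-1/2}\log N$. Lemma~\ref{lem:fisher} and \eqref{eq:lecam} give risk at least $cN^{-1}\log^2N$.

\emph{Case $h>1/2$.} Here and below we use processes $X=(x,0,\dots,0)$, where $x$ is stationary and absolutely continuous with $x_t,x'_t=O(1)$. Their signatures are exponentials of increments, so interpolation causes no error between grid points. Assumptions~\ref{a:M}, \ref{a:G} and~\ref{a:S} thus hold for all exponents. Once Assumption~\ref{a:D} is checked, Assumption~\ref{a:W} follows from \eqref{eq:old} with $\kappa$ in place of $\gamma$.

Let $V_t=\int\chi(2(t-u))\,dW^1_u$, which depends on the noise in $[t-1,t]$, and take $x=(1+\eps)V$. The coefficient of the word $11$ in $\Sigma$ is $(1+\eps)^2\E V_0^2$. Lemma~\ref{lem:fisher} with $A=4$ and $\eps=\pm\frac18N^{-1/2}$ gives risk at least $c/N$. This bound is valid for all $p$ and $\gamma$.

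\subsection{The Horizon Term}

We allow the estimator to see the whole path on $[0,K]$.

\emph{Summable cases and (P$'$).} Let $J=0$ in the summable cases and $J=\lfloor\log_2K\rfloor$ otherwise. With independent copies $V^j$ of $V$, also independent of $V$, put
\[
G_t=\sum_{j=0}^J2^{-j\nu/2}V^j_{t/2^j},\qquad x_t=(1+\mu+G_t)V_t,\qquad\sigma=\sum_{j=0}^J2^{j(1-\nu)} .
\]
Then $\sigma/K\asymp v(K)$. We compare $\mu=0$ with $\mu=\mu_0:=(\sigma/8K)^{1/2}\le1/2$.

We have $G_t,G'_t=O(1)$ uniformly in $J$. For $J=0$ the process has range of dependence one. In general, $|\operatorname{Cov}(G_0,G_t)|\le C\sum_{j\ge0:\,2^j>t}2^{-j\nu}\le C(1+t)^{-\nu}$. The values of $V$ at the integers are independent, so block signatures at lag at least two are independent given $G$. Their conditional means are polynomials, with bounded coefficients, in the values of $G$ at the ends of the block. By Wick's formula, each term in the covariance of two such polynomials contains a covariance between the two blocks. This proves (P$'$).

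The coefficient of the word $11$ in $\Sigma$ is $((1+\mu)^2+\E G_0^2)\,\E V_0^2$, so the two targets differ by at least $c\mu_0$. Put $m_j=\mu_02^{j(1-\nu/2)}/\sigma$. Adding the drift $2m_j$ on $[-1,K2^{-j}]$ to the Brownian motion that drives $V^j$ shifts $V^j$ by $m_j$ on $[0,K2^{-j}]$. Doing so for all $j$ shifts $G$ by $\mu_0$ on $[0,K]$. By the Cameron--Martin formula, the relative entropy between the two laws of the data is at most
\[
\sum_{j=0}^J2m_j^2(K2^{-j}+1)\le4K\mu_0^2/\sigma=\tfrac12 .
\]
Pinsker's inequality gives overlap at least $1/2$. So the risk is at least $c\mu_0^2\ge c\,v(K)$.

\emph{Condition (P) with $\nu\le1$.} Let $\mathcal Z$ be the union of the intervals $[T,T+2K]$ over the points $T$ of a Poisson process of intensity $K^{-1-\nu}$, independent of $V$. We compare $x_t=\min\{1,\operatorname{dist}(t,\mathcal Z)\}V_t$ with the zero process.

At a gap $t\ge1$, the past and the future of $x$ share only the Poisson points in a window of length $(2K+2-t)_+$. Deleting these points makes them independent, and it changes them with probability at most $4K^{-\nu}$. So the mixing coefficient is at most $CK^{-\nu}$ for $t\ge1$, and it vanishes for $t\ge2K+2$. Thus (P) holds uniformly in $K$.

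The coefficient of the word $11$ is $\E x_0^2\ge e^{-4}\E V_0^2$. A Poisson point in $[-K,0]$ makes $x$ vanish on $[0,K]$, and this has probability at least $K^{-\nu}/2$. By \eqref{eq:lecam}, the risk is at least $cK^{-\nu}$.

\subsection{Completion of Proof}

All the laws above satisfy the assumptions with constants independent of $K$ and $N$. So they belong to $\cP\subset\cP'$ once the constants of the class are large enough. The budget and horizon bounds give the lower bound in Theorem~\ref{thm:minimax}(i), and the budget examples give (ii).

The upper bound for $\cP$ is Theorem~\ref{thm:upper}. For $\cP'$, outside the excepted range, either $h_*=(1+\gamma)/4$ or Remark~\ref{rem:stable} supplies Assumption~\ref{a:S}. In both cases Theorem~\ref{thm:upper} applies again.

For (iii), take $\lambda=3/\delta$ and $\eps=\pm\frac12\lambda^{2h-1-\kappa/2}$ in Proposition~\ref{prop:sub}. The grid values are independent, rotation-invariant Gaussian variables whose variance depends on $\eps$ only through $\eps^2$. The two laws of the data therefore coincide, while the mean areas are $\pm\frac12\lambda^{-\kappa/2}$. By \eqref{eq:lecam} the risk is at least $c\delta^\kappa$, and the horizon bound applies as well. \qed

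\end{document}
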